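# The price of Gaussian approximation for unbounded densities in Besov classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well a Gaussian shift experiment with an arbitrary drift can stand in for an i.i.d. sample whose density lies in a Besov class $\mathcal B^\alpha_{\pi,\infty}(R)$ on $[0,1]$. The price is the smallest $N$ for which some such experiment solves every testing problem that $n$ observations solve, and only problems that $N$ observations solve. For $\pi\ge1$ and $0<\alpha<1/\pi$, we prove that $N=n^{1+\gamma}$ up to logarithmic factors. Writing $\nu=2\alpha+(1-2/\pi)_+$, the exponent is $\gamma=1/\nu$ for the whole class, and $\gamma=(1/\pi-\alpha)/\nu$ for densities bounded away from zero. For the latter, the polynomial loss disappears exactly when $\alpha\ge1/\pi$. The same exponent governs the comparison of $\mathbb L^p$ minimax risks over all subclasses when $p\ge2$ and $\alpha>1/\pi-1/p$.

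**Keywords and phrases:** Density estimation, Besov spaces, comparison of experiments, white noise, minimax risk.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with an unknown density $f$ on $[0,1]$. A common way to predict the difficulty of a problem about $f$ is to solve it in a Gaussian model, such as

$$dY=\sqrt n\,f\,dx+dW\qquad\text{or}\qquad dY=2\sqrt{nf}\,dx+dW. \tag{1}$$

Nussbaum [Nus96] justified the second model for Hölder densities that are bounded away from zero and have smoothness larger than $1/2$. His theorem was refined in [BCLZ04, RSH18].

Besov classes with $\alpha\le1/\pi$ contain unbounded densities and escape this theory. Birgé [Bir14] and Sart [Sar21] found that the first model in (1) may then predict the wrong minimax rate. Their lower bound uses two densities that differ by a narrow spike of mass about $1/n$. The second model treats this pair correctly. In fact it treats every pair correctly, up to a constant factor in the sample size, because it reproduces Hellinger distances. One may therefore suspect that the new rate is only an effect of heteroscedasticity, and that a suitable transformation of $f$ would restore the Gaussian picture.

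We prove that no transformation does. We allow every Gaussian shift experiment, with a drift that may be nonlinear, nonlocal, discontinuous and dependent on $n$. When $\alpha<1/\pi$, each of them misjudges some testing problem by a power of $n$ in sample size. For $\pi\ge1$ we find the exact power and construct models that attain it. There is an elbow at $\pi=2$. Above it, the first model in (1) is already optimal, after truncation and rescaling. Below it, an optimal drift is the square root of a shifted histogram whose cells are much shorter than $1/n$.

The approximation of experiments by Gaussian shifts goes back to Le Cam [LC85]. The closest negative results for densities are those of Brown and Zhang [BZ98], for low smoothness, and of Ray and Schmidt-Hieber [RSH19], for small densities. They concern one prescribed Gaussian model and show that a Le Cam distance does not vanish, which does not by itself imply any difference in rates. We know of no earlier polynomial lower bound that holds for all drifts. Ours also applies to large Hölder balls of any smoothness when the densities may vanish.

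Section 2 states the results. Section 3 describes the optimal Gaussian models and the two lemmas used to analyse them. Section 4 contains the proofs.

## 2. Main results

### 2.1. Besov classes and experiments

For $\alpha>0$ and $\pi\in(0,\infty]$, let $\omega_\pi(f,\cdot)$ be the modulus of smoothness of order $\lfloor\alpha\rfloor+1$ in $\mathbb L^\pi([0,1])$, and let $|f|_{\alpha,\pi}=\sup_{x>0}x^{-\alpha}\omega_\pi(f,x)$. Given $R>0$ and $a\in[0,1)$, we work with

$$\mathcal F=\{f\text{ density on }[0,1]:\ |f|_{\alpha,\pi}\le R,\ f\ge a\}.$$

The case $a=0$ is the class of [Sar21].

Let $\mathcal E_n$ be the experiment of $n$ observations. A *drift* is any map $\theta$ from $\mathcal F$ to a separable Hilbert space, which we identify with the space of square summable sequences. In the experiment $\mathcal G_\theta$ one observes $Y=\theta(f)+\xi$, where $\xi$ has independent standard normal coordinates.

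A pair $(\mathcal F_0,\mathcal F_1)$ of subsets of $\mathcal F$ is *testable* in an experiment if some randomized test between them has both maximal error probabilities at most $1/3$. We write $\mathcal E\preceq\mathcal E'$ if every pair testable in $\mathcal E$ is testable in $\mathcal E'$. A majority vote over $D$ independent repetitions lowers the errors to $e^{-D/18}$, and $D$ repetitions of $\mathcal G_\theta$ are equivalent to $\mathcal G_{\sqrt D\theta}$.

Throughout,

$$\ell=\log n,\qquad s=\alpha-1/\pi,\qquad \nu=2\alpha+(1-2/\pi)_+,\qquad \gamma=\begin{cases}(1/\pi-\alpha)_+/\nu&\text{if }a>0,\\ 1/\nu&\text{if }a=0.\end{cases}$$

Constants $c,C$ depend only on the fixed parameters, and $n$ is large enough. The notation $u\lesssim v$ means $u\le\ell^Cv$, and $u\approx v$ means $u\lesssim v\lesssim u$.

### 2.2. The price in sample size

Define

$$N(n)=\inf\{N:\ \mathcal E_n\preceq\mathcal G_\theta\preceq\mathcal E_N\text{ for some drift }\theta\}.$$

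Asymptotic equivalence to any sequence of Gaussian shifts would imply $N(n)\le Cn$, by majority votes.

**Theorem 1.**

1. *If $\pi\ge1$ and $\alpha<1/\pi$, then $N(n)\approx n^{1+\gamma}$.*
2. *If $a>0$, then $N(n)\le Cn$ when $\alpha>1/\pi$, and $N(n)\le Cn\log n$ when $\alpha=1/\pi$.*

For $a>0$ and $\pi\ge2$, the first point gives $1/(1+\gamma)=(1+2s)/(1+s)$. This is the ratio between the exponent $(s+1/p)/(1+s)$ of [Sar21] and the classical sparse exponent $(s+1/p)/(1+2s)$.

For $a>0$ and $-1/2<s<0$, a drift of the form $\sqrt t\,f$ needs $N\ge cn^{(1+s)/(1+2s)}$. Indeed, it requires $t\ge cn$, whereas a spike of mass $1/(4N)$ in the class can have squared $\mathbb L^2$ norm $cN^{-(1+2s)/(1+s)}$. Such drifts are thus suboptimal when $\pi<2$. For $\pi=1$ and $\alpha=3/4$, they cost at least $n^{3/2}$, while the optimal price is $n^{7/6}$.

### 2.3. Minimax risks

For $\mathcal F'\subset\mathcal F$, let $\mathcal R_p(\mathcal F',\mathcal E)=\inf_{\hat f}\sup_{f\in\mathcal F'}(\mathbb E_f\|\hat f-f\|_p^p)^{1/p}$ be the minimax risk in the experiment $\mathcal E$.

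**Theorem 2.** *Let $p\in[1,\infty)$ and $\alpha>1/\pi-1/p$.*

1. *In both cases of Theorem 1, there are a drift $\theta$ and $N\lesssim n^{1+\gamma}$ such that, for every $\mathcal F'\subset\mathcal F$,*
$$\mathcal R_p(\mathcal F',\mathcal G_\theta)\le3\mathcal R_p(\mathcal F',\mathcal E_n)+\frac1N,\qquad \mathcal R_p(\mathcal F',\mathcal E_N)\le3\mathcal R_p(\mathcal F',\mathcal G_\theta)+\frac1N. \tag{2}$$
2. *Suppose $\pi\ge1$, $\alpha<1/\pi$ and $p>1$. Let $\gamma'\in(0,\gamma)$ be arbitrary if $p\ge2$, and small enough if $p<2$. Put $N=\lfloor n^{1+\gamma'}\rfloor$. There is $\kappa>0$ such that no drift satisfies (2) for all finite $\mathcal F'$, even with $3$ replaced by $n^\kappa$.*

The lower bounds in both theorems come from the following statement, which has a wider range of validity.

**Proposition 3.** *Let $\pi\in(0,\infty]$. Suppose either that $\alpha<1/\pi$, or that $a=0$ and $R$ is large enough. There is $C$ such that, for $n\le N\le\ell^{-C}n^{1+\gamma}$, the class $\mathcal F$ contains a finite set $\mathcal F^\star$ for which no drift $\theta$ has both of these properties:*

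- **(A)** *every pair of subsets of $\mathcal F^\star$ that can be tested in $\mathcal G_\theta$ with errors at most $e^{-\ell^2/8}$ is testable in $\mathcal E_N$;*
- **(B)** *every pair of subsets of $\mathcal F^\star$ that can be tested in $\mathcal E_n$ with errors at most $e^{-\ell^2/8}$ is testable in $\mathcal G_\theta$.*

For instance, $N(n)\gtrsim n^{1+1/(2\alpha+1)}$ on a large Hölder–Zygmund ball ($\pi=\infty$, $a=0$), whatever $\alpha>0$.

The idea is that a sample cannot tell many light spikes from half as many spikes, of twice the mass, chosen at random among them. This is a birthday argument, as in [Pan08]. Property (A) then forces the drift to be almost preserved on average by this merging. Merging repeatedly shows that the drift has only logarithmic variance on a very large family, which contradicts (B). The recursion resembles the logarithmic estimates for almost linear maps between Hilbert spaces in [ELP75, KP79].

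We do not determine the exact exponent when $\pi<1$ and $\alpha<1/\pi$, nor when $a=0$ and $\alpha\ge1/\pi$. Gaussian experiments whose covariance depends on $f$ are not shift experiments and are not covered.

## 3. Optimal Gaussian models

### 3.1. Preliminaries

Fix $\delta=1/100$. For a large universal constant $C_0$ and $n'=C_0n$, every pair testable in $\mathcal E_n$ can be tested with errors at most $\delta$ from a Poisson process of intensity $n'f$. Set

$$(a_n,b_n)=(a,0)\ \text{ if }a>0,\qquad a_n=b_n=\delta/n'\ \text{ if }a=0,$$

so that $f+b_n\ge a_n$. Let $r=\lceil\ell^2\rceil$.

We use two known facts. The total variation distance between Poisson processes of intensities $u$ and $v$ is at most $\min\{\|u-v\|_1,\|\sqrt u-\sqrt v\|_2\}$. Moreover, by Lemma 5 of [Sar21],

$$\sup_{f\in\mathcal F}\|f\|_q\le C\big(1+(s+1/q)^{-1}\big)\qquad\text{for }q\in[1,\infty]\text{ with }s+1/q>0, \tag{3}$$

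where $C$ does not depend on $q$.

### 3.2. Truncated white noise

**Proposition 4.** *There is a universal integer $C_1$ with the following property. Let $t\ge n'/a_n$ and $M\ge1$ satisfy*

$$C_1tM\sup_{f\in\mathcal F}\int(f-M)_+\le\delta. \tag{4}$$

*Then $\theta(f)=\sqrt t\,(f\wedge M)\in\mathbb L^2([0,1])$ satisfies $\mathcal E_n\preceq\mathcal G_\theta\preceq\mathcal E_{\lceil2C_1tM\rceil}$.*

### 3.3. A root transform on very short cells

Let $\pi\in[1,2]$ and $\alpha<1/\pi$. Divide $[0,1]$ into

$$k=\big\lceil(2\delta^{-2}R^\pi n'a_n^{1-\pi})^{1/(\alpha\pi)}\big\rceil$$

equal cells, and let $p_i$ be the mass of the $i$-th cell under $f$. Define

$$\theta_i(f)=\frac{\sqrt{r+mp_i}}{C_2r}\quad(1\le i\le k),\qquad m=\ell^{C_3}\sqrt{nk/a_n}\approx n^{1+\gamma}. \tag{5}$$

This is Anscombe's transform [Ans48] with a growing offset. It is nearly linear where the expected count is small, and it stabilizes the variance elsewhere.

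**Proposition 5.** *If $C_2$ and then $C_3$ are large enough, the drift (5) satisfies $\mathcal E_n\preceq\mathcal G_\theta$, and $\mathcal G_{\sqrt r\theta}\preceq\mathcal E_N$ for some $N\lesssim n^{1+\gamma}$.*

### 3.4. Two comparison lemmas

Let $\lambda$ be a finite measure on $[0,1]$ or on a finite set. For a bounded function $u\ge0$, let $P_u$ be the law of the Poisson process of intensity $u\,d\lambda$. Let $Q_u$ be the law of $dY=u\,d\lambda+dW_\lambda$, where $W_\lambda$ is white noise with variance measure $\lambda$.

**Lemma 1.** *For every test $\phi$ based on $Y$, there is a test $\psi$ based on the Poisson process such that, for all $u\le1$,*

$$P_u\psi\le4Q_u\phi,\qquad P_u(1-\psi)\le4Q_u(1-\phi).$$

*For $u\ge1$, the same holds with the two experiments exchanged.*

The proof uses the exponential vectors common to Gaussian and Poisson spaces [LP11]. The comparison is akin to the $\chi^2$ description of the less noisy order in [MP18].

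The second lemma turns unbiased estimators into a Gaussian observation. Like the reductions of [LBP24], it samples from the positive part of a signed kernel. For a random variable, $\|\cdot\|_r$ denotes the moment norm.

**Lemma 2.** *Let $r\ge2$ be an integer, $\tau\in\mathbb R$ and $\sigma>0$. There is a Markov kernel, depending only on $(r,\tau,\sigma)$, with the following property. Applied to i.i.d. variables $T_1,\dots,T_r$ such that $\|T_1-\tau\|_r\le\sigma/(8\sqrt r)$, it returns a variable whose law is within $2^{1-r}$ of $\mathcal N(\mathbb ET_1,\sigma^2)$ in total variation.*

## 4. Proofs

### 4.1. Proof of Proposition 3

**Construction.** Put $L=N/n$. Choose powers of four $W\in[\ell^5,4\ell^5)$ and $K\in[L^2\ell^{13},4L^2\ell^{13})$, and write $WK=4^J$. Then $J\le C\ell$. Define the masses

$$\mu_j=2^j\ell^3/(nK),\qquad0\le j\le J,$$

and note that

$$(N\mu_J)^2=L^2W\ell^6/K\le4\ell^{-2}. \tag{6}$$

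If $a>0$, let $g=1$ and $h=\mu_0$. If $a=0$, let $g$ be the density proportional to $1-w(\cdot/c_0)$, and let $h=c_0/(2WK)$. Here $w$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Since $|g|_{\alpha,\pi}\le Cc_0^{-s}$, our assumptions allow us to fix $c_0\le1/4$ so that $|g|_{\alpha,\pi}/R$ is as small a constant as we wish.

Consider the first $2\cdot4^J$ cells of length $h$ in $[0,1]$. Fix a smooth density $\varphi$ with compact support in $(0,1)$, and let $\varphi_i$ be its rescaled copy on cell $i$. To a vector $x$ of nonnegative masses we associate

$$f_x=(1-|x|_1)g+\sum_ix_i\varphi_i,$$

where $|x|_q$ is the usual sequence (quasi) norm. We abbreviate $\theta(f_x)$ to $\theta(x)$.

Group the cells dyadically.

- A *$j$-block* is a dyadic group of $2^{j+1}$ cells.
- A *$j$-region* is a dyadic group of $4^{J-j}$ $j$-blocks. There is one $0$-region, and for $j<J$ each $j$-region is the union of two $(j+1)$-regions.
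- A *filling* of a $j$-region puts mass $\mu_j$ in exactly one cell of each of its $j$-blocks.
- The complement of a $j$-region is the union of one $i$-region for each $i=1,\dots,j$. A *$j$-frame* is a $j$-region together with fillings of these $j$ regions.

A vector is *admissible* if it is obtained by filling the empty region of a frame. All admissible vectors have total mass $W\ell^3/n=o(1)$. Let $\mathcal F^\star$ consist of the $f_x$ with $x=(1-t)x'+tx''$, where $x',x''$ are admissible and $t\in\{0,1/(4N),\dots,1\}$.

**The family lies in $\mathcal F$.** A filling of a $j$-region has $q$-norm $\mu_J4^{(J-j)(1/q-1/2)}$, and an admissible vector contains at most $J+1$ fillings. By (6), all our vectors therefore satisfy, for each fixed $q\in(0,\infty]$,

$$|x|_q\lesssim N^{-1}L^{(2/q-1)_+}. \tag{7}$$

A difference of $\sum x_i\varphi_i$ of order $\lfloor\alpha\rfloor+1$ and step $t$ has $\mathbb L^\pi$ norm at most

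$$C(1\wedge t/h)^{\lfloor\alpha\rfloor+1}h^{1/\pi-1}|x|_\pi.$$

For $t\le h$ this follows from smoothness and bounded overlap, and for $t>h$ from the (quasi) triangle inequality. Hence

$$\Big|\sum_ix_i\varphi_i\Big|_{\alpha,\pi}\le Ch^{-1-s}|x|_\pi\lesssim h^{-1-s}N^{-1}L^{(2/\pi-1)_+}\approx(L/n^\gamma)^\nu. \tag{8}$$

In the last step we used $\nu=1+2s+(2/\pi-1)_+$, together with $h\approx1/(nL^2)$ if $a>0$ and $h\approx L^{-2}$ if $a=0$. For $C$ large in the statement, (8) tends to zero. Thus every $f\in\mathcal F^\star$ has $|f|_{\alpha,\pi}\le R/2$, and $f\ge1-o(1)$ if $a>0$.

Suppose now that $\theta$ satisfies (A) and (B). For a random vector $\Theta$, write $\operatorname{Var}\Theta=\mathbb E\|\Theta-\mathbb E\Theta\|^2$. Let $V_j$ be the maximum, over $j$-frames, of $\operatorname{Var}\theta(x)$ when the empty region is filled uniformly at random. The next two claims contradict each other for large $n$.

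**Claim 1.** *Property (A) implies $V_0\le C\ell^4$.*

*Proof.* Two sets of drifts that are separated by a margin $\ell$ in some direction can be tested in $\mathcal G_\theta$ with errors at most $e^{-\ell^2/8}$. Two densities at total variation distance at most $1/(4N)$ are not testable in $\mathcal E_N$. By (A), if they belong to $\mathcal F^\star$, their drifts are at distance less than $\ell$. With (6), this gives $V_J\le\ell^2$. Moving along segments also gives

$$\|\theta(x)-\theta(x')\|\le4N\ell\qquad\text{for admissible }x,x'. \tag{9}$$

Fix $j<J$ and a $j$-frame, and complete the frame to a vector $x$. Each $(j+1)$-block of the newly filled region has two occupied cells. Independently in each such block, empty one of the two at random and double the mass of the other. Call the result $x'$. We first show that

$$\big\|\mathbb E[\theta(x')\mid x]-\theta(x)\big\|\le9\ell. \tag{10}$$

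Keep $x$ fixed, and let $i_b,i_b'$ be the occupied cells of block $b$. Then

$$f_{x'}-f_x=\sum_b\varepsilon_b\,\mu_j(\varphi_{i_b}-\varphi_{i'_b}),$$

with $4^{J-j}/2$ independent signs $\varepsilon_b$. Moreover,

$$c_b:=\int\frac{\mu_j^2(\varphi_{i_b}-\varphi_{i'_b})^2}{f_x}\le2\mu_j.$$

Let $D=\lceil72\log N\rceil$. For $DN$ observations, let $\Lambda$ be the likelihood ratio of the mixture over $x'$ with respect to $f_x$. With an independent copy $(\varepsilon'_b)$ of the signs,

$$\mathbb E_{f_x}\Lambda^2=\mathbb E\Big(1+\sum_b\varepsilon_b\varepsilon'_bc_b\Big)^{DN}\le\prod_b\cosh(DNc_b)\le e^{D^2(N\mu_J)^2}\le e^{D/36},$$

where the last inequality follows from (6).

Given a unit vector $v$, let $Z$ be the set of outcomes $x'$ with $\langle v,\theta(x')-\theta(x)\rangle\ge\ell$. By (A) and a majority vote, there is a test $\psi$ of $f_x$ against $Z$, based on $DN$ observations, with errors at most $e^{-D/18}$. The Cauchy–Schwarz inequality gives

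$$\tfrac12\mathbb P(x'\in Z\mid x)\le\mathbb E_{f_x}[\psi\Lambda]\le e^{-D/36+D/72}\le1/N.$$

By (9), the conditional mean of $\langle v,\theta(x')-\theta(x)\rangle$ is at most $\ell+8\ell$. Since $v$ is arbitrary, (10) follows.

Now let the filling in $x$ be uniform. Then $x'$ consists of independent uniform fillings of two $(j+1)$-regions. Fixing either filling yields a $(j+1)$-frame, so the Efron–Stein inequality gives

$$\operatorname{Var}\theta(x')\le2V_{j+1}. \tag{11}$$

In a single block, conditional expectation maps a function $F$ of the surviving cell to $(F(i_b)+F(i'_b))/2$. The cells $i_b$ and $i_b'$ are independent and uniform on the two halves of the block. This operator therefore preserves means and divides variances by at least two. The blocks being independent, the Hoeffding decomposition extends the bound to their product, as in [Wit75]:

$$\operatorname{Var}\mathbb E[\theta(x')\mid x]\le\tfrac12\operatorname{Var}\theta(x'). \tag{12}$$

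Combining (10), (11) and (12) gives $\sqrt{V_j}\le9\ell+\sqrt{V_{j+1}}$. Hence $\sqrt{V_0}\le(9J+1)\ell\le C\ell^2$. ∎

**Claim 2.** *Property (B) implies $V_0\ge c\ell^5$.*

*Proof.* Divide the $0$-blocks, which are pairs of cells, into $W$ groups of $K$ blocks. Fix a filling $x$ of the $0$-region. For $u\in\{0,1\}^W$, obtain $x^u$ by moving the mass to the other cell in every block of each group $i$ with $u_i=1$.

Let $A_i$ be the union of the cells of group $i$ occupied by $x$. Its probability under $f_{x^u}$ is $b+(1-u_i)\ell^3/n$, where $b\in[0,\ell^3/n]$ does not depend on $u$. By Bernstein's inequality, counting the observations in $A_i$ tests $\{u_i=0\}$ against $\{u_i=1\}$ in $\mathcal E_n$ with errors at most $e^{-c\ell^3}$. By (B), each of these $W$ pairs is testable in $\mathcal G_\theta$.

Take $u$ uniform. Fano's inequality for each bit and the Gaussian formula for the Kullback–Leibler divergence bound the mutual information on both sides. For any vector $\bar\theta$,

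$$cW\le\sum_iI(u_i;Y)\le I(u;Y)\le\tfrac12\mathbb E_u\|\theta(x^u)-\bar\theta\|^2.$$

Average over a uniform $x$, and take $\bar\theta=\mathbb E\theta(x)$. Since $x^u$ is then uniform, $cW\le V_0/2$. ∎

### 4.2. Proof of Lemma 1

For a bounded complex function $v$, put

$$e_v=\exp\Big(\int v\,dY-\tfrac12\int v^2d\lambda\Big),\qquad e'_v=\prod_x(1+v(x)),$$

where the product runs over the Poisson points. With $m_v=\exp\int vu\,d\lambda$, we have

$$Q_u[e_v\overline{e_w}]=m_v\overline{m_w}\exp\int v\bar w\,d\lambda,\qquad P_u[e'_v\overline{e'_w}]=m_v\overline{m_w}\exp\int v\bar w\,u\,d\lambda.$$

By Schur's product theorem, the entrywise exponential preserves the order between positive semidefinite matrices. For $u\le1$, every finite linear combination thus satisfies

$$P_u\Big|\sum_ic_ie'_{v_i}\Big|^2\le Q_u\Big|\sum_ic_ie_{v_i}\Big|^2. \tag{13}$$

For $u\ge1$ the inequality is reversed.

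The two linear spans contain, respectively, all the characters $\exp(\mathrm i\int w\,dY)$ and $\exp(\mathrm i\sum_xw(x))$ with $w$ real and bounded. They are therefore dense in $\mathbb L^2$ of any finite mixture of the corresponding laws.

Take finitely many $u\le1$, and approximate $\phi$ in $\mathbb L^2(\sum_uQ_u)$ by combinations of the $e_v$. By (13), the same combinations of the $e'_v$ converge in $\mathbb L^2(\sum_uP_u)$ to some $S$. Since $e_0=e'_0=1$,

$$P_u|S|^2\le Q_u\phi^2\le Q_u\phi,\qquad P_u|1-S|^2\le Q_u(1-\phi).$$

The test $\psi=\mathbb 1\{\operatorname{Re}S>1/2\}$ has the required properties for these $u$.

All the $P_u$ are dominated by $P_1$. The set of tests is weak-$*$ compact in $\mathbb L^\infty(P_1)$ and each constraint is closed, so a single test works for all $u\le1$. The other direction is identical, with $Q_0$ as dominating measure. ∎

### 4.3. Proof of Lemma 2

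We may assume $\tau=0$ and $\sigma=1$. Put $\eta=1/(4\sqrt r)$, and let $U_j$ be $T_j$ clipped to $[-\eta,\eta]$. Its mean $\beta$ satisfies

$$|\beta-\mathbb ET_1|\le\eta^{1-r}\mathbb E|T_1|^r\le2^{-r}.$$

It is thus enough to approximate $\mathcal N(\beta,1)$ within $2^{-r}$.

Let $g_0$ be the standard normal density and $H_j$ the monic Hermite polynomials. Define

$$P(y)=\sum_{j=1}^rU_1\cdots U_j\frac{H_j(y)}{j!},\qquad G=(1+P)g_0.$$

Then $\int G=1$. The kernel draws its output from $G_+/\int G_+$.

Gaussian hypercontractivity [Jan97, Chapter 5] gives $\|H_j\|_{\mathbb L^r(g_0)}\le r^{j/2}\sqrt{j!}$. Hence $\|P\|_{\mathbb L^r(g_0)}\le\sum_{j\ge1}4^{-j}=1/3$, and

$$\int G_-\le\int|P|^rg_0\le3^{-r}.$$

The sampling density is therefore within $2\cdot3^{-r}$ of $G$ in $\mathbb L^1$. Finally, $\mathbb EG=g_0\sum_{j\le r}\beta^jH_j/j!$ is within $(\sum_{j>r}\beta^{2j}/j!)^{1/2}\le\eta^r$ of the $\mathcal N(\beta,1)$ density in $\mathbb L^1$. The total variation error is at most $3^{-r}+\eta^r/2\le2^{-r}$. ∎

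### 4.4. Proof of Proposition 4

A pair testable in $\mathcal E_n$ can be tested with errors at most $3\delta$ from a Poisson process of intensity $n'(f\wedge M+b_n)$, because this intensity is within $2\delta$ of $n'f$ in $\mathbb L^1$. Apply the second part of Lemma 1 with $d\lambda=n'a_n\,dx$. It gives errors at most $12\delta$ in white noise with drift $\sqrt{n'/a_n}\,(f\wedge M+b_n)$. As $b_n$ is known and $t\ge n'/a_n$, the pair is testable in $\mathcal G_\theta$.

Conversely, choose $C_1$ with $e^{-C_1/18}\le\delta$. A pair testable in $\mathcal G_\theta$ can be tested with errors at most $\delta$ in $\mathcal G_{\sqrt{C_1}\theta}$. Put $m=C_1tM$, and apply the first part of Lemma 1 with $d\lambda=mM\,dx$ and $u=(f\wedge M)/M$. It gives errors at most $4\delta$ for the intensity $m(f\wedge M)$, hence at most $5\delta$ for $mf$ by (4). The latter process can be generated from $\lceil2m\rceil$ observations, except on an event of probability $o(1)$. ∎

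### 4.5. Proof of Proposition 5

Write $\lambda_i=mp_i$. Since $k$ is polynomial in $n$, we have $k2^{-r}\to0$ faster than any power of $n$.

**From the sample to the Gaussian model.** With $c=1/(2\Gamma(1/2))$, we have $\sqrt x=c\int_0^\infty(1-e^{-tx})t^{-3/2}dt$. For integers $z\ge0$, set

$$\Phi(z)=2c+c\int_0^1\big(1-e^{-tr}(1-t)^z\big)t^{-3/2}dt.$$

If $Z$ is Poisson with mean $\lambda$, then $\mathbb E(1-t)^Z=e^{-t\lambda}$. It follows that

$$\big|\mathbb E\Phi(Z)-\sqrt{r+\lambda}\big|\le e^{-r},\qquad0\le\Phi(z+1)-\Phi(z)\le\frac1{2\sqrt{r+z}}.$$

In particular, $|\Phi(z)-\Phi(z')|\le2|\sqrt{r+z}-\sqrt{r+z'}|$. Bernstein's inequality gives $\|Z-\lambda\|_r\le C(\sqrt{r\lambda}+r)$, so $\|\sqrt{r+Z}-\sqrt{r+\lambda}\|_r\le C\sqrt r$. Therefore, uniformly in $\lambda$,

$$\|\Phi(Z)-\mathbb E\Phi(Z)\|_r\le C\sqrt r.$$

From $\lceil2(r+1)m\rceil$ observations we can form $r+1$ independent Poisson processes of intensity $mf$, up to an exponentially small failure probability. In cell $i$, apply $\Phi$ to their counts to get $T_0,\dots,T_r$. With probability at least $1-2^{-r}$, the variable $T_0$ is within $2C\sqrt r$ of its mean. On this event, and conditionally on $T_0$, Lemma 2 applies with $\tau=T_0$ and $\sigma=C_2r$.

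The cells are independent, so this simulates $\mathcal G_\theta$ within total variation $Ck2^{-r}$. Repeating it $r$ times simulates $\mathcal G_{\sqrt r\theta}$ within $o(1)$. A majority vote over a fixed number of further repetitions gives $\mathcal G_{\sqrt r\theta}\preceq\mathcal E_N$ with $N\le Cr^2m$.

**From the Gaussian model to the sample.** Let $\bar f$ be the function equal to the mean of $f$ on each cell. Since $\alpha<1\le\pi$, Jensen's inequality gives

$$\|f-\bar f\|_\pi^\pi\le2k\int_0^{1/k}\omega_\pi(f,t)^\pi dt\le2R^\pi k^{-\alpha\pi}.$$

For $u,v\ge a_n$ and $\pi\in[1,2]$,

$$(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/a_n\}\le a_n^{1-\pi}|u-v|^\pi.$$

By the choice of $k$, the Poisson processes of intensities $n'f$ and $n'(\bar f+b_n)$ are within $2\delta$ in total variation. A pair testable in $\mathcal E_n$ can thus be tested, with errors at most $3\delta$, from independent Poisson counts of means

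$$\zeta_i=n'(p_i+b_n/k)\ge n'a_n/k.$$

Split the $i$-th coordinate of $\mathcal G_\theta$ into independent variables $Y_0,\dots,Y_r$ of law $\mathcal N(\sqrt{r+\lambda_i},\varsigma^2)$, where $\varsigma^2=(r+1)(C_2r)^2$. The variables $T_j=Y_j^2-\varsigma^2-r$ have mean $\lambda_i$, and

$$\|T_j-\lambda_i\|_r\le B\sqrt{1+\lambda_i},\qquad B=Cr^4.$$

With probability at least $1-k2^{-r}$, we have in every cell

$$|T_0-\lambda_i|\le2B\sqrt{1+\lambda_i}\le(1+\lambda_i)/2+2B^2.$$

Set $\sigma_i=\lceil C'B\sqrt{r(|T_0|+B^2)}\,\rceil$ with $C'$ large. On the preceding event, Lemma 2 applies conditionally with $\tau=T_0$ and $\sigma=\sigma_i$, and $\sigma_i^2\lesssim1+\lambda_i$.

After an affine transformation we obtain, up to total variation $o(1)$, conditionally independent variables of law $\mathcal N(\zeta_i,v_i)$. Their variances are known and satisfy

$$v_i=(n'\sigma_i/m)^2\lesssim\frac{n'^2}{m^2}+\frac{n'^2p_i}m\le\Big(\frac{n'k}{a_nm^2}+\frac{n'}m\Big)\zeta_i.$$

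The hidden logarithmic factor does not depend on $C_3$. Since $\gamma>0$, we get $v_i\le\zeta_i$ for $C_3$ large.

For each of the countably many values of $(v_i)$, apply the second part of Lemma 1 with $\lambda(\{i\})=v_i$ and $u(i)=\zeta_i/v_i$. The resulting test in $\mathcal G_\theta$ has errors at most $12\delta+o(1)\le1/3$. ∎

### 4.6. Proof of Theorem 1

If $\mathcal E_n\preceq\mathcal G_\theta\preceq\mathcal E_N$, then (A) and (B) hold with $N\vee n$ in place of $N$. The lower bound thus follows from Proposition 3. For $\pi\in[1,2]$ and $\alpha<1/\pi$, the upper bound is Proposition 5.

In the remaining cases we use Proposition 4 with $t=n'/a_n$, together with (3) and $\int(f-M)_+\le M^{1-q}\|f\|_q^q$.

- If $\pi\ge2$ and $s<0$, then $s>-1/2$. Taking $1/q=-s+1/\ell$ shows that (4) holds with some $M\approx t^{-s/(1+2s)}$. Hence $N(n)\lesssim t^{(1+s)/(1+2s)}$. Here $\nu=1+2s$, and $t$ is of order $n$ if $a>0$ and of order $n^2$ if $a=0$. In both cases the bound is $n^{1+\gamma}$.
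- If $s=0$ and $a>0$, take $q=\ell$ and $M=C\ell$.
- If $s>0$ and $a>0$, take $M=\sup_{f\in\mathcal F}\|f\|_\infty$. ∎

Choosing $M$ for $rt$ instead of $t$ only affects the logarithms, and Proposition 4 then applies to both $t$ and $rt$. In all cases of Theorem 1 we therefore have a drift $\theta$ with

$$\mathcal E_n\preceq\mathcal G_\theta,\qquad\mathcal G_{\sqrt r\theta}\preceq\mathcal E_{N_0},\qquad N_0\lesssim n^{1+\gamma}. \tag{14}$$

### 4.7. Proof of Theorem 2

**First point.** Let $\mathcal E\preceq\mathcal E'$ be two dominated experiments. We show that, for all $M>0$,

$$\mathcal R_p(\mathcal F',\mathcal E'^{\otimes r})\le3\mathcal R_p(\mathcal F',\mathcal E)+Me^{-r/(18p)}+\sup_{f\in\mathcal F}\|(f-M)_+\|_p. \tag{15}$$

Suppose first that $\mathcal F'$ is finite. Let $\hat f$ be an estimator in $\mathcal E$, and put $e_f(x)=(\mathbb E_f|\hat f(x)-f(x)|^p)^{1/p}$. By Markov's inequality, the pair

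$$\{f\in\mathcal F':f(x)+3e_f(x)<t\},\qquad\{f\in\mathcal F':f(x)-3e_f(x)>t\}$$

is testable in $\mathcal E$. It thus has a test $\psi_{x,t}$ in $\mathcal E'^{\otimes r}$ with errors at most $e^{-r/18}$. Only finitely many pairs occur, so this choice can be made measurable in $(x,t)$.

Set $\tilde f(x)=\int_0^M\psi_{x,t}\,dt$, and compare it with $f(x)\wedge M=\int_0^M\mathbb 1\{t<f(x)\}\,dt$. The values of $t$ within $3e_f(x)$ of $f(x)$ contribute at most $3e_f(x)$ to the absolute difference. The others contribute a term whose $p$-th moment is at most $M^pe^{-r/18}$. Integrating in $x$ proves (15) for finite classes.

Estimators with values in $[0,M]$ form a weakly compact subset of an $\mathbb L^2$ space, and each risk constraint is closed and convex. So (15) extends to every $\mathcal F'$.

By (3), $\mathcal F$ is bounded in $\mathbb L^q$ for some $q>p$. Taking for $M$ a large power of $n$ makes the last two terms of (15) smaller than any given power of $1/n$. Applying (15) to both relations in (14) gives (2), with the drift $\sqrt r\theta$ and $N=rN_0$.

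**Second point.** We use $\mathcal F^\star$, $h$ and $L$ from Section 4.1. The plan is to turn tests into estimation problems by marking one hypothesis with a spike that the sample does not see.

Let $\varphi^*$ be the copy of $\varphi$ on an interval of length $h^*=(\ell/N)^{1/(1+s)}$, and put

$$f^*=\Big(1-\frac1{4N}\Big)f+\frac{\varphi^*}{4N},\qquad\rho=\frac{\|\varphi^*\|_p}{4N}.$$

By the first inequality in (8), $f^*\in\mathcal F$ for all $f\in\mathcal F^\star$. By (7), there is $\Delta$ with

$$1/N\le\Delta\lesssim N^{-1}h^{1/p-1}L^{(2/p-1)_+}$$

such that $\|f_0-f_1\|_p\le\Delta$ and $\big|\|f_0-f_1^*\|_p-\rho\big|\le\Delta$ for all $f_0,f_1\in\mathcal F^\star$. The last relation in (8) gives $(h^*/h)^{1+s}\lesssim n^{-\nu(\gamma-\gamma')}$. Therefore

$$\Delta/\rho\lesssim n^{-\nu(\gamma-\gamma')(1-1/p)/(1+s)+\gamma'(2/p-1)_+}.$$

This exponent is negative under our assumptions. Fix $\kappa_0\in(0,\gamma'/p]$ with $\Delta\le n^{-\kappa_0}\rho$, and set $\kappa=\kappa_0/11$.

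For a pair $(\mathcal F_0,\mathcal F_1)$ in $\mathcal F^\star$, call $(\mathcal F_0,\{f^*:f\in\mathcal F_1\})$ the *marked pair*, and let $\mathcal F'$ be the union of its two sets. In any experiment:

- a test of the marked pair with errors at most $\epsilon$ gives $\mathcal R_p(\mathcal F')\le\Delta+2\rho\epsilon^{1/p}$, and the term $\Delta$ is not needed if both sets are singletons;
- an estimator with maximal risk $\mathcal R$ on $\mathcal F'$ gives a test of the marked pair with errors at most $(3\mathcal R/\rho)^p$, by selecting the nearer set.

Suppose that $\theta$ satisfies (2) with the factor $n^\kappa$. We derive (A) and (B).

First take $\mathcal F'=\{f,f^*\}$ and $d=\|\theta(f^*)-\theta(f)\|$. The two laws in $\mathcal E_N$ are within $1/4$ in total variation, so the risk there is at least $c\rho$. The Gaussian risk is at most $2\rho e^{-d^2/(8p)}$. By (2), $d^2\le9p\kappa\ell$. The Cauchy–Schwarz inequality then shows that every test $\phi$ in $\mathcal G_\theta$ satisfies

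$$\mathbb E_f\phi\le(n^{9p\kappa}\,\mathbb E_{f^*}\phi)^{1/2},\qquad\mathbb E_{f^*}\phi\le(n^{9p\kappa}\,\mathbb E_f\phi)^{1/2}. \tag{16}$$

Consider a pair as in (A). By (16), the marked pair can be tested in $\mathcal G_\theta$ with errors smaller than any power of $1/n$. So $\mathcal R_p(\mathcal F',\mathcal G_\theta)\le2n^{-\kappa_0}\rho$, and (2) gives $\mathcal R_p(\mathcal F',\mathcal E_N)=o(\rho)$. The marked pair thus has errors $o(1)$ in $\mathcal E_N$, and the original pair has errors at most $1/4+o(1)$. This proves (A).

Consider a pair as in (B). The marked pair has errors at most $e^{-\ell^2/8}+n/(4N)$ in $\mathcal E_n$. So $\mathcal R_p(\mathcal F',\mathcal E_n)\le Cn^{-\kappa_0}\rho$, and (2) gives $\mathcal R_p(\mathcal F',\mathcal G_\theta)\le Cn^{-10\kappa}\rho$. The marked pair thus has Gaussian errors at most $Cn^{-10p\kappa}$. By (16), the original pair has errors $o(1)$. This proves (B), and contradicts Proposition 3. ∎

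## References

[Ans48] F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35, 1948.

[BCLZ04] L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Annals of Statistics*, 32, 2004.

[Bir14] L. Birgé. Model selection for density estimation with $\mathbb L_2$-loss. *Probability Theory and Related Fields*, 158, 2014.

[BZ98] L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 1998.

[ELP75] P. Enflo, J. Lindenstrauss and G. Pisier. On the "three space problem". *Mathematica Scandinavica*, 36, 1975.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[KP79] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Transactions of the American Mathematical Society*, 255, 1979.

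[LBP24] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[LC85] L. Le Cam. Sur l'approximation de familles de mesures par des familles gaussiennes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 21, 1985.

[LP11] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150, 2011.

[MP18] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64, 2018.

[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24, 1996.

[Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

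[RSH18] K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*, 1, 2018.

[RSH19] K. Ray and J. Schmidt-Hieber. Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 55, 2019.

[Sar21] M. Sart. Minimax bounds for Besov classes in density estimation. *Electronic Journal of Statistics*, 15:3184–3216, 2021.

[Wit75] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.
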